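\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Learning the Learning Rate Across Kinks:\\ Convergence Rates for WNGrad and Weight Normalization\\ on ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight normalization and the related rule WNGrad train ReLU networks over a wide range of learning rates. The rates proved for them assume a smooth or convex loss, and the loss of a ReLU network is neither. We prove convergence rates for the unmodified algorithms, with one learning rate per neuron, on every continuous loss made of finitely many smooth pieces. The bounds are uniform over learning rates between $T^{-1/2}$ and $T^{1/2}$. The mean squared Goldstein stationarity measure is $\tilde O(T^{-1/2})$, as for smooth losses, when every neuron keeps receiving gradients. Without that condition it is $\tilde O(T^{-1/6})$. For a single learning rate it is $\tilde O(T^{-1/3})$, and this exponent is sharp. The bounds also cover AdaGrad, and plain stochastic gradient descent attains $\tilde O(T^{-1/2})$ on the same class. All of them follow from a new descent lemma: over a long run of steps, all crossings of kinks together raise the loss by only a polylogarithmic multiple of what one crossing can. The constant in this lemma grows rapidly with the number of pieces, but it is independent of the dimension, the preconditioner and the angles at which the pieces meet.
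\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a loss $f:\R^d\to\R$ by steps $x_{k+1}=x_k-\alpha g_k$, where $g_k$ is an unbiased estimate of the gradient. If $\nabla f$ is Lipschitz, a step lowers the expected loss by $\alpha\|\nabla f(x_k)\|^2$ up to an error $O(\alpha^2)$. Summing gives the classical bound \cite{gl}
\begin{equation}\label{eq:classical}
\frac1T\sum_{k=1}^T\E\|\nabla f(x_k)\|^2=O\Big(\frac1{\alpha T}+\alpha\Big),
\end{equation}
which is $O(T^{-1/2})$ for a well chosen $\alpha$.

The loss of a network with ReLU units or max pooling is only piecewise smooth. A step across a kink can raise it by an amount of order $\alpha$, as much as an ordinary step gains, and the iterates may cross a kink at every step. Summing the one-step estimates then gives nothing.

The rate \eqref{eq:classical} survives for weakly convex losses \cite{dd}, but ReLU losses are generally not weakly convex. For general Lipschitz losses, one can find approximately stationary points in the sense of Goldstein \cite{goldstein} by modified algorithms that evaluate gradients at randomly interpolated points \cite{zhang,cmo}. For unmodified SGD on ReLU networks, the theory of tame functions gives convergence without a rate \cite{ddkl,bp}. Recent quantitative work on the deterministic subgradient method uses Lipschitz stratifications \cite{ls,cs}, and the resulting exponents depend on the stratification.

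\subsection{Adaptive Learning Rate Rules}

Wu, Ward and Bottou \cite{wngrad} introduced WNGrad, which uses the learning rate $1/b_k$ with $b_{k+1}=b_k+\|g_k\|^2/b_k$. They proved that it needs no tuning on smooth losses in the batch setting, and on convex losses in the stochastic setting if $\|g_k\|\ge\gamma>0$. Their experiments go further. They use ReLU networks and a separate $b_k$ for each neuron, and they show the same robustness.

For smooth nonconvex losses, rates are now known for the closely related AdaGrad \cite{duchi,ward,defossez}, and there are general constructions of parameter-free methods \cite{mt}. For nonsmooth tame losses, Adam-type methods converge asymptotically when a prescribed vanishing schedule multiplies a preconditioner of bounded condition number \cite{xiao}. Per-neuron WNGrad has no such schedule and no such bound. One neuron can keep a constant learning rate while that of another decays like $k^{-1/2}$.

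\subsection{Weight Normalization}

Under weight normalization \cite{sk} with fixed gains, the loss depends on the weight vector $w^i$ of neuron $i$ only through $x^i=w^i/\|w^i\|$. The gradient $g^i$ at the normalized weights is then orthogonal to $x^i$. As observed in \cite{wngrad}, SGD on $w$ with a \emph{constant} learning rate $\eta$ becomes
\begin{equation}\label{eq:wn}
x^i_{k+1}=\frac{x^i_k-g^i_k/b^i_k}{\|x^i_k-g^i_k/b^i_k\|},\qquad
b^i_{k+1}=b^i_k+\frac{\|g^i_k\|^2}{b^i_k},\qquad\text{where } b^i_k=\frac{\|w^i_k\|^2}{\eta}.
\end{equation}
Arora, Li and Lyu \cite{all} used this mechanism to prove convergence rates for batch normalization \cite{is} at any $\eta$. Their analysis requires a smooth loss and so excludes ReLU.

\subsection{Our contributions}

We prove convergence rates in the setting of the experiments in \cite{wngrad}: a piecewise smooth nonconvex loss, stochastic gradients, and one untuned learning rate per neuron. Progress is measured by a squared Goldstein measure $S(x)$, defined in \eqref{eq:S}, which is comparable to $\|\nabla f(x)\|^2$ for smooth $f$.

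\begin{itemize}
\item Theorem \ref{thm:descent} is a descent lemma for piecewise smooth losses, valid for every preconditioner. It implies that plain SGD satisfies \eqref{eq:classical}, with $S$ in place of $\|\nabla f\|^2$, up to logarithms.
\item Theorem \ref{thm:main} bounds the average of $S(x_k)$ for WNGrad, weight normalization and AdaGrad. The bound is $\tilde O(T^{-1/2})$ under an averaged, per-neuron form of the condition $\|g_k\|\ge\gamma$. Without this condition it is $\tilde O(T^{-1/3})$ for one learning rate and $\tilde O(T^{-1/6})$ for several.
\item Proposition \ref{prop:lower} shows that the exponent $1/3$ is sharp.
\end{itemize}

To our knowledge these are the first rates for these unmodified algorithms on general ReLU networks with exponents independent of the network. We assume no transversality or genericity of the pieces. The constants depend on the number of pieces and are far too large to predict running times.

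The proof uses test functions whose gradients are tangent to all the kinks at once. Kirchheim, Kopeck\'a and M\"uller \cite{kkm} constructed such functions for fixed subspaces in order to study products of orthogonal projections, and Lemma \ref{lem:move} adapts their argument. The main new step is to show that the loss cannot climb. For this we construct test functions for subspaces that move with the level of the loss.

\section{Gradient Descent on Piecewise Smooth Losses}

We write $f\in PC(N,G,L)$ if $f:\R^d\to\R$ is continuous and there are differentiable \emph{pieces} $f_1,\dots,f_N$ such that
\[
f(x)\in\{f_1(x),\dots,f_N(x)\}\ \text{ for all }x,\qquad \|\nabla f_j\|\le G,\qquad \Lip(\nabla f_j)\le L.
\]
Near a point $x$, only pieces with $f_j(x)=f(x)$ can be selected. So the Dini derivatives of $f$ along lines are bounded by $G$, and $f$ is $G$-Lipschitz. Throughout, $\partial f$ is any map with
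\[
\emptyset\ne\partial f(x)\subseteq\conv\{\nabla f_j(x): f_j(x)=f(x)\}.
\]
The Clarke subdifferential and the output of backpropagation are both examples. Appendix \ref{app:nn} verifies these assumptions for neural networks.

Let $\X\subseteq\R^d$ be a set containing the iterates. For $x\in\X$ define
\begin{equation}\label{eq:S}
S(x)=\inf\Big\{\rho^2+\|v\|^2:\ \rho\ge0,\ v\in\conv\bigcup_{z\in\X,\ \|z-x\|\le\rho}\partial f(z)\Big\}.
\end{equation}
For the Clarke subdifferential, $S(x)<\epsilon^2$ implies that $x$ is $(\epsilon,\epsilon)$-Goldstein stationary. We always have $S\le G^2$. If $N=1$, then $\|\nabla f\|^2/(1+L^2)\le S\le\|\nabla f\|^2$.

\begin{theorem}[Descent across kinks]\label{thm:descent}
There are $c,C>0$, depending only on $N$, with the following property. Let $f\in PC(N,G,L)$, let $P$ be symmetric with $0\prec P\preceq\alpha I$, and write $\|z\|_P^2=\ip z{P^{-1}z}$. Let $m\ge1$ and $\lambda=\log_2(2m)$, and assume $\alpha Lm\lambda^2\le c$. Suppose that points $x_0,\dots,x_m$, vectors $h_k\in\partial f(x_k)$ and a number $\mu\ge\alpha G^2$ satisfy
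\begin{equation}\label{eq:hyp}
|f(x_{s+1})-f(x_s)|\le\mu,\qquad
\Big\|x_t-x_s+P\sum_{k=s}^{t-1}h_k\Big\|_P^2\le\mu(t-s)\qquad(0\le s<t\le m).
\end{equation}
Then
\begin{equation}\label{eq:descent}
f(x_m)\le f(x_0)-c\max_{0\le s<t\le m}\frac{\|x_t-x_s\|_P^2}{t-s}+C\mu\lambda^2 .
\end{equation}
If in addition all $x_k\in\X$, $\alpha m\le1$ and $P\succeq\alpha' I\succ0$, then
\begin{equation}\label{eq:window}
\sum_{k=0}^{m-1}S(x_k)\le\frac C{\alpha'}\big(f(x_0)-f(x_m)+C\mu\lambda^2\big).
\end{equation}
\end{theorem}

Batch gradient descent satisfies \eqref{eq:hyp} with $P=\alpha I$ and $\mu=\alpha G^2$. A step-by-step estimate allows the loss to rise by $m\mu$, whereas \eqref{eq:descent} allows only $C\mu\lambda^2$. The second condition in \eqref{eq:hyp} leaves room for errors that accumulate like a random walk.

\begin{remark}
Some dependence on $N$ is necessary. There is a $3$-Lipschitz sawtooth on $\R$ with $f(k\alpha)=k\alpha$ and slope $-1$ near each $k\alpha$, for $0\le k\le m$. It has $O(m)$ affine pieces, and gradient descent from $0$ climbs it at every step.
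\end{remark}

The theorem reduces to the case of affine pieces $\ell_1,\dots,\ell_N$ on $\R^p$, where $p\le N$. In that case we consider sequences satisfying, for $0\le k<m$ and $0\le s<t\le m$,
\begin{equation}\label{eq:aff}
\begin{gathered}
x_{k+1}=x_k-v_k+\xi_k,\qquad v_k\in\conv\{\nabla\ell_j:|\ell_j(x_k)-y_k|\le\mu\},\\
\|v_k\|^2\le\mu,\qquad |y_{k+1}-y_k|\le\mu,\qquad \Big\|\sum_{k=s}^{t-1}\xi_k\Big\|^2\le\mu(t-s).
\end{gathered}
\end{equation}
The real number $y_k$ plays the role of the loss. An integer interval $I=[s,t]$ has \emph{length} $|I|=t-s$, \emph{rise} $y_t-y_s$ and \emph{slope} $(y_t-y_s)/|I|$. Put
\[
Q(I)=\max_{s\le s'<t'\le t}\frac{\|x_{t'}-x_{s'}\|^2}{t'-s'},\qquad
\osc_I y=\max_Iy-\min_Iy,\qquad \bar\mu=\mu\lambda^2 .
\]
The next four lemmas assume \eqref{eq:aff}. Their constants depend only on $N$ and $p$, and their proofs are in Appendix \ref{app:ing}.

\begin{lemma}\label{lem:move}
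Every interval satisfies $Q(I)\le C(\osc_I y+\bar\mu)$.
\end{lemma}

It remains to rule out a large rise. We first show that a rising interval contains a steeper one.

\begin{lemma}\label{lem:steep}
An interval with rise $R\ge C\bar\mu$ and slope $\kappa$ has a subinterval with rise at least $cR$ and slope at least $(1+c)\kappa$.
\end{lemma}

No slope exceeds $\mu$, so iterating this lemma bounds the rise. However, each iteration loses a factor $c$, and their number is not bounded in terms of $N$. The next lemma skips all but boundedly many of them.

\begin{lemma}\label{lem:jump}
There are a constant $\Lambda\ge2$ and a set $\mathcal K$ of at most $C$ positive numbers, the latter determined by $\ell_1,\dots,\ell_N$, such that the following holds. Let $I$ have rise $R\ge C\bar\mu$ and slope $\kappa$. Let $\kappa'>0$, and suppose that every element of $\mathcal K$ is at most $\kappa/\Lambda$ or at least $\kappa'$. Then $I$ has a subinterval with rise at least $cR$ and slope at least $c\kappa'$.
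\end{lemma}

\begin{lemma}\label{lem:affine}
Every interval $I=[s,t]$ satisfies $y_t\le y_s-c\,Q(I)+C\bar\mu$.
\end{lemma}

\section{WNGrad and Weight Normalization for Stochastic Gradient Descent}

Let $f\in PC(N,G,L)$, with $\sup_\X f-\inf_\X f\le F$. At step $k$ we observe a random vector $g_k$ with
\[
\|g_k\|\le G,\qquad h_k:=\E[g_k\mid\text{past}]\in\partial f(x_k).
\]
The batch setting is the case $g_k=h_k$. Fix a horizon $T\ge2$. The Azuma inequality in Hilbert space \cite{pinelis} states that a sum of $\tau$ martingale differences of norm at most $2G$ has norm at least $u$ with probability at most $2\exp(-u^2/(8G^2\tau))$. By a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:good}
\Big\|\sum_{k=s}^{t-1}(g_k-h_k)\Big\|^2\le32G^2(t-s)\log(2T)\qquad\text{for all }1\le s<t\le T+1 .
\end{equation}
The complementary event contributes at most $G^2/T$ to each expectation below.

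\begin{corollary}[Plain SGD]\label{cor:sgd}
If $x_{k+1}=x_k-\alpha g_k$ with $\alpha\ge1/T$, then for a constant $C=C(N,G,L)$,
\[
\frac1T\sum_{k=1}^T\E\,S(x_k)\le C\Big(\frac F{\alpha T}+\alpha\log^5T\Big).
\]
\end{corollary}

\begin{proof}
Let $m=\lfloor c'/(\alpha\log^2T)\rfloor$ with $c'$ small. If $m=0$, use $S\le G^2$. Otherwise cut the run into at most $T/m+1$ windows of at most $m$ steps. On the event \eqref{eq:good}, each window satisfies \eqref{eq:hyp} with $P=\alpha I$ and $\mu=32\alpha G^2\log(2T)$. Now sum \eqref{eq:window}.
\end{proof}

We turn to learned learning rates. Split $x=(x^1,\dots,x^n)$ into $n$ blocks, for instance one per neuron.

\begin{center}
\fbox{\begin{minipage}{0.62\linewidth}
\textbf{Algorithm 1} (WNGrad with one learning rate per block \cite{wngrad})\\[2pt]
Choose $x_1$ and $b_1^1,\dots,b_1^n>0$. For $k=1,2,\dots$ and each $i$:
\[
b^i_{k+1}\leftarrow b^i_k+\|g^i_k\|^2/b^i_k,\qquad x^i_{k+1}\leftarrow x^i_k-g^i_k/b^i_{k+1}.
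\]
\end{minipage}}
\end{center}

We use only the following properties, for some $M\ge1$. With $\theta^i_k=g^i_k/b^i_k$ and $\delta^i_k=x^i_{k+1}-x^i_k$,
\begin{equation}\label{eq:rule}
\begin{gathered}
\sqrt{(b^i_k)^2+\|g^i_k\|^2/M}\ \le\ b^i_{k+1}\ \le\ b^i_k+M\|g^i_k\|^2/b^i_k,\\
\|\delta^i_k+\theta^i_k\|\le M\|\theta^i_k\|^2,\qquad \|\delta^i_k\|\le M\min\{1,\|\theta^i_k\|\}.
\end{gathered}
\end{equation}

\begin{remark}
Algorithm 1 has $\delta=-\theta/(1+\|\theta\|^2)$ and satisfies \eqref{eq:rule} with $M=1$. So does the variant $\delta=-\theta$ if all $b_1^i\ge G$. Weight normalization \eqref{eq:wn} has $\|\delta+\theta\|=\sqrt{1+\|\theta\|^2}-1$ and $\|\delta\|\le\arctan\|\theta\|$, so $M=2$ works for every $\eta$. AdaGrad with multiplier $\eta$ has $b_{k+1}^2=b_k^2+\|g_k\|^2/\eta^2$ and $\delta_k=-g_k/b_{k+1}$ in each block. It satisfies \eqref{eq:rule} with $M=\max\{\eta^2,\eta^{-2}\}$.
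\end{remark}

\begin{theorem}[Convergence without tuning]\label{thm:main}
Assume \eqref{eq:rule} and $T^{-1/2}\le b^i_1\le T^{1/2}$ for all $i$. Let $\bar S_T=\frac1T\sum_{k=1}^TS(x_k)$. The following bounds hold with $C$ depending only on $N,G,L,F,M,n$, and in Case 1 also on $\gamma$.
\begin{description}
\item[Case 1.] For $\gamma>0$, let $\mathcal E$ be the event that $\sum_{j<k}\|g^i_j\|^2\ge\gamma^2k$ for all $i$ and all $\sqrt T\le k\le T$. Then
\[
\E[\bar S_T\mathbf 1_{\mathcal E}]\le C\,T^{-1/2}\log^6T .
\]
\item[Case 2.] If $n=1$, then $\E\bar S_T\le C\,T^{-1/3}\log^5T$.
\item[Case 3.] For every $n$, $\E\bar S_T\le C\,T^{-1/6}\log^5T$.
\end{description}
\end{theorem}

For weight normalization, $\X$ is a product of spheres, so the boundedness assumptions hold automatically. With unit initial weights we have $b_1^i=1/\eta$. The theorem thus applies to every weight-normalized ReLU network with fixed gains, with one constant for all $\eta\in[T^{-1/2},T^{1/2}]$. Each fixed $\eta>0$ lies in this range for large $T$.

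The gap between Cases 1 and 2 cannot be removed, as we prove in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
There are absolute constants $N,G,F,c>0$ such that, for every large $T$, some $f\in PC(N,G,0)$ on $\R^2$ and some $x_1$ give $\bar S_T\ge c\,T^{-1/3}$ for Algorithm 1 with $n=1$, exact Clarke subgradients and $b_1=5T^{1/3}$.
\end{proposition}

In the rest of this section, constants depend on the quantities listed in Theorem \ref{thm:main}. Since $S\le G^2$, we may assume that $T$ exceeds any such constant. We need two lemmas.

\begin{lemma}\label{lem:b}
For every $i$ and every $\beta>0$,
\[
b^i_{T+1}\le C\sqrt T,\qquad \sum_{k=1}^T\|\delta^i_k\|^2\le C\log T,\qquad \sum_{k:\,b^i_k<\beta}\|g^i_k\|^2\le M\beta^2+G^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $i$. If $b_k\le G$, then $b_{k+1}\le G+MG^2\sqrt T$. Otherwise $b_{k+1}^2\le b_k^2+(2M+M^2)G^2$. This gives the first bound. Next, $\prod_k(1+\|\theta_k\|^2/M)\le(b_{T+1}/b_1)^2\le CT^2$. Hence $\sum_k\min\{1,\|\theta_k\|^2\}\le C\log T$, which gives the second. For the third, sum $\|g_k\|^2\le M(b_{k+1}^2-b_k^2)$ over all terms except the last.
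\end{proof}

\begin{lemma}\label{lem:phase}
Assume \eqref{eq:good}. Let $I\subseteq\{1,\dots,T\}$ consist of $\tau$ consecutive indices, let $T^{1/5}\le\beta\le\beta'$, and suppose that $b^i_k\le\beta'$ for all $i$ and all $k\in I$. Then
\[
\sum_{k\in I}S(x_k)\le C\beta'\log^5T\,\Big(1+\frac\tau{\beta^2}+\beta\Big).
\]
The last term in the parentheses can be omitted if $b^i_k\ge\beta$ for all $i$ and all $k\in I$.
\end{lemma}

\begin{proof}
Let $m=\lfloor c'\beta/\log^2T\rfloor$ with $c'$ small, so that $1\le m\le\beta$. Cut $I$ into at most $\tau/m+1$ windows of at most $m$ steps. Fix a window $W$, and let $b^i$ be the value of $b^i_k$ at its start. Let $P$ act on block $i$ as the scalar $P^i=1/\max\{b^i,\beta\}$. Its eigenvalues lie between $1/\beta'$ and $1/\beta$. For $s<t$ in the window, including its final point, put
\[
e^i=x^i_t-x^i_s+P^i\sum_{k=s}^{t-1}h^i_k .
\]

Suppose first that $b^i\ge\beta$. On $W$ we have $0\le b^i_k-b^i\le MG^2m/b^i\le MG^2$, so $\|\delta^i_k+g^i_k/b^i\|\le C/(b^i)^2$. Together with \eqref{eq:good}, this gives
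\[
b^i\|e^i\|^2\le\frac{C(t-s)^2}{(b^i)^3}+\frac{C(t-s)\log T}{b^i}\le\frac{C(t-s)\log T}\beta .
\]
Also $\|\delta^i_k\|\le C/\beta$ on $W$.

Suppose next that $b^i<\beta$, and put $q^i_W=\sum_{k\in W}(\beta\|\delta^i_k\|^2+\|g^i_k\|^2/\beta)$. Write $h_k=g_k-(g_k-h_k)$. By Cauchy--Schwarz and \eqref{eq:good},
\[
\beta\|e^i\|^2\le3(t-s)q^i_W+\frac{C(t-s)\log T}\beta .
\]
Also $\|\delta^i_k\|\le1/\beta+\beta\|\delta^i_k\|^2\le1/\beta+q^i_W$ on $W$.

Since $f$ is $G$-Lipschitz, \eqref{eq:hyp} holds on $W$ with $\alpha=1/\beta$ and
\[
\mu_W=C\Big(\frac{\log T}\beta+\sum_{i:\,b^i<\beta}q^i_W\Big).
\]
Fix $i$. By Lemma \ref{lem:b}, the sum of $q^i_W$ over the windows with $b^i<\beta$ is at most
\[
C\beta\log T+\big(M\beta^2+G^2(m+1)\big)/\beta\le C\beta\log T .
\]
Therefore $\sum_W\mu_W\le C\log^3T\,(1+\tau/\beta^2+\beta)$, and the last term is absent if no $b^i$ is below $\beta$. Sum \eqref{eq:window} over the windows with $\alpha'=1/\beta'$. The values of $f$ telescope to at most $F$.
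\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For Case 3, apply Lemma \ref{lem:phase} to the whole run with $\beta=T^{1/3}$ and $\beta'=C\sqrt T$.

For Case 1, the indices below $\sqrt T$ contribute at most $G^2\sqrt T$ to $\sum_kS(x_k)$. Cover the others by $O(\log T)$ intervals $[K,2K)$ with $K\ge\sqrt T$. On $\mathcal E$, all $b^i_k$ in such an interval are at least $\beta=\gamma\sqrt{K/M}$. By Lemma \ref{lem:phase} with $\beta'=C\sqrt T$, each interval contributes at most $C\sqrt T\log^5T$.

For Case 2, note that $S(x_k)\le\|h_k\|^2\le\E[\|g_k\|^2\mid\text{past}]$ and that $b_k$ is determined by the past. By Lemma \ref{lem:b}, the indices with $b_k<T^{1/3}$ contribute at most $CT^{2/3}$ in expectation. For $j\ge0$ and $\beta_j=2^jT^{1/3}$, the indices with $\beta_j\le b_k<2\beta_j$ form an interval, of $\tau_j$ indices, say. It is empty unless $\beta_j\le C\sqrt T$. By Lemma \ref{lem:phase}, these intervals together contribute at most
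\[
C\log^5T\sum_j\big(\beta_j+\tau_j/\beta_j\big)\le C\log^5T\,\big(\sqrt T+T^{2/3}\big).\qedhere
\]
\end{proof}

\section{Conclusion}

Over windows of many steps, gradient descent on a piecewise smooth loss obeys a descent lemma, uniformly in the preconditioner. This extends the smooth rate of SGD to ReLU networks, up to logarithms. It also gives rates for WNGrad and weight normalization on those networks at every learning rate.

The results have three limitations. The constants grow very fast with $N$, which is itself exponential in the number of activations over the data set. We do not know whether the exponent $1/6$ is sharp. Finally, the gains of a normalized network must be fixed, or else trained by a rule satisfying \eqref{eq:rule} and remain bounded.

\appendix
\section{Appendix}

\subsection{Proof ingredients}\label{app:ing}

\begin{lemma}[Whitney extension \cite{whitney,wells}]\label{lem:whitney}
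Let $\Sigma\subseteq\R^p$ be closed. Suppose that $e:\Sigma\to\R^p$ satisfies $\|e(x)-e(z)\|\le H\|x-z\|$ and $|\ip{e(x)}{z-x}|\le H\|x-z\|^2$ for all $x,z\in\Sigma$. Then there is $U\in C^1(\R^p)$ with $U=0$ and $\nabla U=e$ on $\Sigma$, and with $\Lip(\nabla U)\le C_pH$.
\end{lemma}

The next estimate uses the bisection argument of Young \cite{young}.

\begin{lemma}\label{lem:taylor}
Assume \eqref{eq:aff}, and let $\|\nabla V\|\le H_0$ and $\Lip(\nabla V)\le H_1$. For $I=[s,t]$,
\[
\Big|V(x_t)-V(x_s)+\sum_{k=s}^{t-1}\ip{\nabla V(x_k)}{v_k}\Big|\le H_0\sqrt{\bar\mu|I|}+H_1|I|\Big(2\bar\mu+\sqrt{\bar\mu\,Q(I)}\Big).
\]
\end{lemma}

\begin{proof}
Since $\|x_{k+1}-x_k\|^2\le4\mu$, the first-order Taylor remainders sum to at most $2H_1\mu|I|$. It remains to bound $\sum_k\ip{\nabla V(x_k)}{\xi_k}$. We have $|\ip{\nabla V(x_s)}{\sum_k\xi_k}|\le H_0\sqrt{\mu|I|}$. Put $D(s,t)=\sum_{k=s}^{t-1}\ip{\nabla V(x_k)-\nabla V(x_s)}{\xi_k}$. Then $D(s,s+1)=0$, and for $s<u<t$,
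\[
|D(s,t)-D(s,u)-D(u,t)|=\Big|\Big\langle\nabla V(x_u)-\nabla V(x_s),\sum_{k=u}^{t-1}\xi_k\Big\rangle\Big|\le H_1\sqrt{\mu Q(I)}\,(t-s).
\]
The same holds on subintervals. Repeated bisection ends after at most $\lambda$ levels, so $|D(s,t)|\le H_1\lambda\sqrt{\mu Q(I)}\,|I|$.
\end{proof}

\subsubsection{Test functions for moving flats}

A \emph{moving flat} $A$ is a family of parallel affine subspaces
\[
A(y)=q_A+y\,w_A+T_A\qquad(y\in\R),
\]
where $T_A$ is a proper linear subspace of $\R^p$ and the \emph{velocity} $w_A$ is orthogonal to $T_A$. Let $\Pi_A$ be the orthogonal projection onto $T_A^\perp$, and fix an orthonormal basis of $T_A^\perp$. For each basis vector $\nu$ put $\varphi_{A,\nu}(x,y)=\ip\nu{x-q_A-yw_A}$. Then $|\varphi_{A,\nu}(x,y)|\le\dist(x,A(y))$.

Let $B$ be a moving flat with $\dim B\le\dim A$, and let $\nu_B$ be the projection of $\nu$ onto $T_B$. There are two cases.
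\begin{enumerate}
\item[(a)] If $\nu_B\ne0$, then $Z(y)=\{x\in B(y):\varphi_{A,\nu}(x,y)=0\}$ is a moving flat of dimension $\dim B-1$. It satisfies $T_Z=T_B\cap\nu^\perp$, $w_Z-w_B\in T_B$ and $\ip\nu{w_Z-w_A}=0$.
\item[(b)] If $\nu_B=0$, then on $B(y)$ we have $\varphi_{A,\nu}=\ip\nu{q_B-q_A}+y\ip\nu{w_B-w_A}$. If this function of $y$ is not constant, we call its root an \emph{exceptional level}.
\end{enumerate}
A finite family $\A$ is \emph{closed} if it contains every $Z$ arising in (a) from $A,B\in\A$. Every finite family extends to a closed one whose size is bounded in terms of $p$ and the original size. To see this, for $j=p-1,\dots,1$ in turn, add all $Z$ arising from pairs with $\dim B=j\le\dim A$. This step creates only flats of dimension $j-1$. A closed family of $K$ flats has at most $pK^2$ exceptional levels.

The following lemma extends the tangential Whitney theorem of \cite{kkm} to moving flats. As in the theory of Lipschitz stratifications \cite{par}, the construction runs from low to high dimension.

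\begin{lemma}\label{lem:test}
Let $\A$ be a closed family of $K$ moving flats, let $\Omega\subseteq\R^p$ be nonempty, and let $r,\Delta>0$. Let $y$ be at distance at least $\Delta$ from all exceptional levels, and assume that
\begin{equation}\label{eq:slow}
\Delta\|w_A\|\le r+\dist(x,A(y))\qquad(A\in\A,\ x\in\Omega).
\end{equation}
Let $V_0$ satisfy $\|\nabla V_0\|\le r/\Delta$ and $\Lip(\nabla V_0)\le1/\Delta$. Then there is $V\in C^1(\R^p)$ such that, with $C=C(K,p)$,
\begin{gather}
\|\nabla V\|\le Cr/\Delta,\qquad\Lip(\nabla V)\le C/\Delta,\label{eq:Vb}\\
\|\Pi_A\nabla V(x)-w_A\|\le C\dist(x,A(y))/\Delta\qquad(A\in\A,\ x\in\Omega).\label{eq:Vt}
\end{gather}
If $\Omega=\R^p$ and $\nabla V_0=w_A$ at every zero-dimensional $A(y)$, then we can also arrange that $V=V_0$ at those points.
\end{lemma}

\begin{proof}
List the flats as $A_1,\dots,A_K$ in order of nondecreasing dimension. Put $\Omega_j=\{x:\dist(x,\Omega)\le(K+1-j)r\}$. We construct $V_1,\dots,V_K$ satisfying \eqref{eq:Vb} and
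\begin{equation}\label{eq:ind}
\Pi_{A_l}\nabla V_j=w_{A_l}\quad\text{on }A_l(y)\cap\Omega_j,\text{ for all }l\le j .
\end{equation}
Suppose that $V_{j-1}$ is given, and set
\[
A=A_j,\qquad W=\nabla V_{j-1},\qquad \Sigma=A(y)\cap\Omega_j,\qquad \Sigma'=\bigcup_{l<j}A_l(y)\cap\Omega_j .
\]
If $\Sigma$ is empty, take $V_j=V_{j-1}$. Otherwise \eqref{eq:slow} gives $\Delta\|w_A\|\le(K+1)r$. So the defect $e=w_A-\Pi_AW$ satisfies $\|e\|\le Cr/\Delta$ and $\Lip(e)\le C/\Delta$. We claim that
\begin{equation}\label{eq:claim}
\|e(z)\|\le C\dist(z,A(y))/\Delta\qquad(z\in\Sigma').
\end{equation}
Let $z\in B(y)\cap\Omega_j$, where $B=A_l$ and $l<j$. By induction $W(z)-w_B\in T_B$. It suffices to show, for each basis vector $\nu$ of $T_A^\perp$, that
\[
|\ip\nu{w_A-W(z)}|\le C|\varphi_{A,\nu}(z,y)|/\Delta .
\]

In case (b), the left side equals $|\ip\nu{w_A-w_B}|$. This is either zero or $|\varphi_{A,\nu}(z,y)|/|y-y^*|$ for an exceptional level $y^*$, and $|y-y^*|\ge\Delta$.

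In case (a), the flat $Z$ precedes $B$ in the list. Let $z'$ be the projection of $z$ onto $Z(y)$, so that $|\varphi_{A,\nu}(z,y)|=\|\nu_B\|\,\|z-z'\|$. There is a vector $u$ with
\[
u-w_Z\in T_Z,\qquad\|u-W(z)\|\le C\|z-z'\|/\Delta .
\]
Indeed, if $\|z-z'\|\le r$, then $z'\in\Omega_{j-1}$, and $u=W(z')$ works by induction. Otherwise $u=w_Z$ works, because $\|W\|\le Cr/\Delta$ and, by \eqref{eq:slow}, $\Delta\|w_Z\|\le(K+1)r+\|z-z'\|$. The relations in (a) give $\ip\nu{u-w_A}=0$ and $u-W(z)\in T_B$. Hence
\[
|\ip\nu{w_A-W(z)}|=|\ip{\nu_B}{u-W(z)}|\le C\|\nu_B\|\,\|z-z'\|/\Delta .
\]
This proves \eqref{eq:claim}.

By \eqref{eq:claim} and the Lipschitz bound on $e$, we have $\|e(x)\|\le C\|x-z\|/\Delta$ for $x\in\Sigma$ and $z\in\Sigma'$. In particular $e=0$ on $\Sigma\cap\Sigma'$. For $x,x'\in\Sigma$ we have $\ip{e(x)}{x'-x}=0$, since $e(x)\perp T_A$. So Lemma \ref{lem:whitney} applies, with $H=C/\Delta$, to the field that equals $e$ on $\Sigma$ and $0$ on $\Sigma'$. Let $U$ be the resulting function.

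Within distance $r$ of $\Sigma$ we have $\|\nabla U\|\le Cr/\Delta$ and $|U|\le Cr^2/\Delta$. Mollifying an indicator function gives a cutoff $\chi:\R^p\to[0,1]$ that equals $1$ near $\Sigma$, vanishes beyond distance $r$ from $\Sigma$, and has $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Then $V_j=V_{j-1}+\chi U$ satisfies \eqref{eq:Vb} and \eqref{eq:ind}.

Take $V=V_K$. For $x\in\Omega$ and $A\in\A$, let $x'$ be the projection of $x$ onto $A(y)$. If $\|x-x'\|\le r$, then $x'\in\Omega_K$, and \eqref{eq:Vt} follows from \eqref{eq:ind} and the Lipschitz bound. Otherwise it follows from \eqref{eq:slow} and $\|\nabla V\|\le Cr/\Delta$.

For the last assertion, we can take $U=0$ for all zero-dimensional flats, and every later $U$ vanishes at those points.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:move}}

Pass to a subinterval $I=[s,t]$ that attains the maximum $Q=Q(I)$. Then $r=\|x_t-x_s\|$ satisfies $r^2=Q|I|$, and we may assume $r>0$. Regard the points $x_s,x_t$ and the hyperplanes $\{\ell_j=y_s\}$, for nonconstant $\ell_j$, as flats with velocity zero. Extend them to a closed family of $K\le C$ flats. All velocities are zero, so there are no exceptional levels and \eqref{eq:slow} holds.

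Let $u=(x_t-x_s)/r$. There is an open subinterval of $[0,r]$, of length $r/K$, that contains no number $\ip u{q-x_s}$ with $q$ a zero-dimensional flat of the family. Let $\psi'$ be the tent function with slopes $\pm1$ supported on it, and put $V_0(x)=\psi(\ip u{x-x_s})$. Then $\nabla V_0$ vanishes at all zero-dimensional flats. Lemma \ref{lem:test}, with $\Omega=\R^p$ and $\Delta=1$, gives $V$ such that
\[
V(x_t)-V(x_s)=\frac{r^2}{4K^2},\qquad|\ip{\nabla V(x)}{\nabla\ell_j}|\le C|\ell_j(x)-y_s|\quad\text{for all }x,j .
\]
Here we used $\|\nabla\ell_j\|\dist(x,\{\ell_j=y_s\})=|\ell_j(x)-y_s|$. For constant $\ell_j$ the bound is trivial. Thus $|\ip{\nabla V(x_k)}{v_k}|\le C(\osc_Iy+\mu)$ on $I$. Applying Lemma \ref{lem:taylor} and dividing by $|I|$, we obtain
\[
Q\le C\big(\osc_Iy+\bar\mu+\sqrt{\bar\mu Q}\big),
\]
which implies the lemma.\qed

\subsubsection{Proof of Lemma \ref{lem:steep}}

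Let $I=[s,t]$ be the interval. We add time as a coordinate:
\[
\hat x_k=(x_k,\sqrt\kappa\,k),\quad\hat\ell_j(x,z)=\ell_j(x)-\sqrt\kappa\,z,\quad\hat y_k=y_k-\kappa k,\quad\hat v_k=(v_k,-\sqrt\kappa),\quad\hat\xi_k=(\xi_k,0).
\]
Since $0<\kappa\le\mu$, these satisfy \eqref{eq:aff} in $\R^{p+1}$ with $2\mu$ in place of $\mu$. Lemma \ref{lem:move} gives
\[
R=\kappa|I|\le\|\hat x_t-\hat x_s\|^2/|I|\le C(\osc_I\hat y+\bar\mu).
\]
If $R/\bar\mu$ exceeds a large enough constant, then $\osc_I\hat y\ge2cR$. Since $\hat y_s=\hat y_t$, some $u\in(s,t)$ has $|\hat y_u-\hat y_s|\ge cR$. So $\hat y$ rises by at least $cR$ on one of $[s,u]$ and $[u,t]$. Call that interval $J$. On $J$ the rise of $y$ is at least $\kappa|J|+cR$, and its slope is at least $\kappa+cR/|I|=(1+c)\kappa$.\qed

\subsubsection{Proof of Lemma \ref{lem:jump}}

For each nonconstant $\ell_j$, the level sets $\{\ell_j=y\}$ form a moving flat with velocity $\nabla\ell_j/\|\nabla\ell_j\|^2$. Extend these to a closed family $\A$ as above. Each $A\in\A$ lies inside one of the original flats, so $w_A\ne0$. Set $\mathcal K=\{\|w_A\|^{-2}:A\in\A\}$.

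We will trim intervals as follows. If $y_s\le a<a'\le y_t$, let $t'$ be the first index in $[s,t]$ with $y_{t'}\ge a'$, and let $s'$ be the last index before $t'$ with $y_{s'}\le a$. On $[s',t']$ all $y_k$ lie in $[a-\mu,a'+\mu]$.

Trim $I=[s,t]$ with $a=y_s$ and $a'=y_t$, and call the result $I'$. By Lemma \ref{lem:move}, $Q(I')\le C_1R$. So $\Omega=\{x_k:k\in I'\}$ has diameter at most $\sqrt{C_1R|I|}=R\sqrt{C_1/\kappa}$. Fix $x^\circ\in\Omega$, and for $A\in\A$ define $y_A$ by $\ip{w_A}{x^\circ-q_A-y_Aw_A}=0$.

The levels $y_A$, the exceptional levels and the values of the constant $\ell_j$ form a set of bounded size. Hence there is $y\in[y_s,y_s+R/2]$ at distance at least $2\Delta$ from all of them, where $\Delta=c_1R$. Put $\Lambda=\max\{2,C_1/c_1^2\}$ and $r=\Delta/\sqrt{\kappa'}$.

We check \eqref{eq:slow}. If $\|w_A\|^{-2}\ge\kappa'$, then $\Delta\|w_A\|\le r$. Otherwise $\|w_A\|\ge\sqrt{\Lambda/\kappa}$, and for $x\in\Omega$,
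\[
\dist(x,A(y))\ge\|w_A\|\,|y-y_A|-\|x-x^\circ\|\ge2\Delta\|w_A\|-R\sqrt{C_1/\kappa}\ge\Delta\|w_A\| .
\]
Lemma \ref{lem:test} with $V_0=0$ now gives $V$ such that $\|\nabla V\|\le C/\sqrt{\kappa'}$, $\Lip(\nabla V)\le C/R$, and
\[
|\ip{\nabla V(x)}{\nabla\ell_j}-1|\le C_2|\ell_j(x)-y|/R\qquad(x\in\Omega,\ 1\le j\le N).
\]
For nonconstant $\ell_j$, this is \eqref{eq:Vt} multiplied by $\|\nabla\ell_j\|$. For constant $\ell_j$, it holds because $|\ell_j-y|\ge2c_1R$.

Let $c_2=\min\{1/2,1/(8C_2)\}$. Trim $I'$ with $a=y$ and $a'=y+c_2R$, and call the result $J=[s',t']$. Its rise is at least $c_2R$. If $R/\bar\mu$ is large enough, then on $J$
\[
\ip{\nabla V(x_k)}{v_k}\ge1-C_2(c_2+2\mu/R)\ge3/4 .
\]
Since $Q(J)\le C_1R$, we also have $|V(x_{t'})-V(x_{s'})|\le C\sqrt{R|J|/\kappa'}$. By Lemma \ref{lem:taylor},
\[
\tfrac34|J|\le C\sqrt{R|J|/\kappa'}+C|J|\big(\bar\mu/R+\sqrt{\bar\mu/R}\big).
\]
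For large $R/\bar\mu$ the last term is at most $|J|/4$. Hence $|J|\le CR/\kappa'$, and $J$ has slope at least $c\kappa'$.\qed

\subsubsection{Proof of Lemma \ref{lem:affine}}

We first show that no interval has rise above $C\bar\mu$. Given a rising interval of slope $\kappa$, define a \emph{round} as follows. Let $\kappa'$ be the smallest element of $\mathcal K\cup\{\mu\}$ that exceeds $\kappa/\Lambda$. It exists because $\kappa\le\mu$. Apply Lemma \ref{lem:jump} to get slope at least $c\kappa'$. Then apply Lemma \ref{lem:steep} a bounded number of times to get slope at least $\Lambda\kappa'$.

A round can be completed whenever the rise exceeds a fixed multiple of $\bar\mu$, and it retains a fixed fraction of the rise. The next round uses a strictly larger element of $\mathcal K\cup\{\mu\}$. So at most $|\mathcal K|+1$ rounds can be completed, and the initial rise is at most $C\bar\mu$.

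It follows that $y_t-C\bar\mu\le y_k\le y_s+C\bar\mu$ for all $k\in I=[s,t]$. Thus $\osc_Iy\le y_s-y_t+2C\bar\mu$, and Lemma \ref{lem:move} finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:descent}}

Lemma \ref{lem:affine} holds in every dimension with constants depending only on $N$. Indeed, projection onto the span of the $\nabla\ell_j$ preserves \eqref{eq:aff} and lowers $Q(I)$ by at most $\mu$.

Use the coordinates $z=P^{-1/2}x$, in which $\|\cdot\|_P$ is the Euclidean norm. In these coordinates the gradients of the pieces have squared norm at most $\alpha G^2\le\mu$ and are $\alpha L$-Lipschitz. Let $Q$ be the maximum in \eqref{eq:descent}, so that $\|z_k-z_0\|^2\le mQ$. Put $\epsilon=\alpha Lm\le1$.

Let $\ell_j$ be the first-order Taylor polynomial of piece $j$ at $z_0$, and let $y_k=f(x_k)$. Every piece active at $z_k$ satisfies $|\ell_j(z_k)-y_k|\le\epsilon Q$. The vector $P^{1/2}h_k$ is a convex combination of the gradients of these pieces. Let $v_k$ be the same combination of the $\nabla\ell_j$. Then $\|v_k-P^{1/2}h_k\|\le\alpha L\sqrt{mQ}$, so by \eqref{eq:hyp},
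\[
\Big\|z_t-z_s+\sum_{k=s}^{t-1}v_k\Big\|^2\le2(\mu+\epsilon^2Q)(t-s).
\]
Thus \eqref{eq:aff} holds with $2(\mu+\epsilon Q)$ in place of $\mu$. Lemma \ref{lem:affine} gives
\[
f(x_m)\le f(x_0)-cQ+2C(\mu+\epsilon Q)\lambda^2 .
\]
If $\epsilon\lambda^2\le c/(4C)$, the last term in $Q$ is absorbed. This proves \eqref{eq:descent} after renaming the constants.

For \eqref{eq:window}, let $\bar h=\frac1m\sum_{k<m}h_k$. By \eqref{eq:hyp},
\[
\alpha'm^2\|\bar h\|^2\le\|mP\bar h\|_P^2\le2m(Q+\mu).
\]
The set $\{x_0,\dots,x_m\}$ has squared Euclidean diameter at most $\alpha mQ\le Q$. Hence $S(x_k)\le Q+\|\bar h\|^2$ for each $k$. Since $m\le1/\alpha\le1/\alpha'$, we get $\sum_{k<m}S(x_k)\le3(Q+\mu)/\alpha'$. Finally, bound $Q$ by \eqref{eq:descent}.\qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

The iterates will travel around a square. They descend gently along each side, and at each corner one large step lifts them onto the next side.

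Let $\beta=5T^{1/3}$, $\sigma=1/\beta$ and $\rho=\sqrt\sigma$. In coordinates $(u,v)$, define
\[
\Gamma=\big([\rho+\tfrac\sigma2,\rho+2\sigma]\times[-\rho-2\sigma,\rho+\tfrac\sigma4]\big)\cup\big([\tfrac\rho2,\tfrac{3\rho}2]\times[-\tfrac\rho4,\tfrac\rho4]\big),
\]
and set $f(u,v)=-\rho v-\max\{v-\rho,0\}$ on $\Gamma$. Copy $f$ to the rotations of $\Gamma$ by multiples of $90^\circ$. For large $T$, the four sets are at mutual $\ell_\infty$-distance at least $\sigma/4$, and $|f|\le2\sigma$ on them. So $f$ is $16$-Lipschitz in $\ell_\infty$ on their union.

Extend $f$ to $\R^2$ by $f(x)=\min_z(f(z)+16\|x-z\|_\infty)$, with $z$ ranging over that union. The union consists of twelve rectangles on which $f$ is affine, and on each the minimization is a linear program of fixed size. Hence the extension has an absolutely bounded number of affine pieces, with bounded gradients. Take $\X$ to be the unit disc and $x_1=(\rho+\sigma,-\rho-\sigma)$.

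Suppose that $b_k$ stays in $[\beta,1.1\beta]$, and that a side begins with $u$ and $-v$ in $[\rho+0.9\sigma,\rho+1.2\sigma]$. Then $u$ stays fixed, and $v$ increases by steps of size between $0.9\rho\sigma$ and $\rho\sigma$. This continues until $v\in[\rho,\rho+\rho\sigma]$. There the gradient has norm $1+\rho$; at $v=\rho$ we choose this subgradient. The next iterate has $v\in[\rho+0.9\sigma,\rho+1.2\sigma]$. After rotation, this is the starting condition for the next side.

Each side takes between $2\beta$ and $3\beta$ steps and contributes at most $5$ to $\sum_k\|g_k\|^2$. Since $b_{k+1}^2\le b_k^2+3\|g_k\|^2$, during the first $T$ steps
\[
b_k^2-\beta^2\le15\big(T/(2\beta)+1\big)=0.06\beta^2+15\le0.2\beta^2 .
\]
By induction, the assumption on $b_k$ holds throughout.

On each complete side, at least $\beta/4-1$ iterates have $|v|\le\rho/8$. On the ball of radius $\rho/8$ around such an iterate, $f$ is affine with gradient norm $\rho$. So $S\ge\rho^2/64$ at these iterates, and $\bar S_T\ge c\rho^2=c\,T^{-1/3}/5$.\qed

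\subsection{Applying the Theorem to a Neural Network}\label{app:nn}

Consider a finite data set and a network built from ReLU units, max pooling and everywhere smooth operations. The latter include linear and convolutional layers, softmax, cross-entropy on logits, and batch normalization with a positive constant added to the variance. Let $f$ be the average of the minibatch losses.

As in \cite{bp20}, fix a branch of every ReLU and every maximum, for every sample of every minibatch. This yields one of finitely many smooth functions of the weights, and $f$ is a continuous selection of them. With any fixed rule for breaking ties, the mean of the backpropagated gradients at $x$ is the gradient of a piece active at $x$. If the iterates lie in a compact set $\X$, multiply $f$ and its pieces by a smooth compactly supported cutoff equal to $1$ near $\X$. This puts $f$ in some class $PC(N,G,L)$ and changes neither the run nor $S$.

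For weight normalization, first compose the pieces with the maps $w^i\mapsto w^i/\|w^i\|$. Let $\X$ be the product of the unit spheres, and choose the cutoff to vanish near the sets $\{w^i=0\}$. The resulting $N,G,L,F$ do not depend on $\eta$ or on the initialization.

In this case Theorem \ref{thm:main} holds with the Clarke subdifferential, for every $\eta$ and almost every initialization $w_1$. The argument follows \cite{bp20,bhs}, and scale invariance removes their exceptional learning rates. Two smooth functions have equal gradients almost everywhere on the set where they agree. So outside a null set, which is invariant under rescaling the neurons, all active pieces have the same gradient, and it equals $\nabla f$.

Each SGD step applies one of finitely many smooth maps $w\mapsto w-\eta\nabla\phi(w)$, with $\phi$ scale invariant. At the point $tw$, $t>0$, its Jacobian determinant is $\det(I-\eta t^{-2}\nabla^2\phi(w))$, which vanishes for only finitely many $t$. By Fubini's theorem the map is a local diffeomorphism outside a null set, so it pulls null sets back to null sets. Hence, for almost every $w_1$ and every sequence of minibatches, $h_k=\nabla f(x_k)$ for all $k$.

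\end{document}
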